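# Input-to-State Safe Backstepping without Triangularity: A Sharp Sublinear Growth Condition for Unmatched Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe backstepping handles unmatched uncertainties that are triangular, meaning that the uncertainty in each layer is independent of the layers below it. We show that triangularity can be replaced by sublinear growth in the lower layers. The setting has full state measurement, unbounded inputs, and known triangular gain matrices of full row rank. Every regular constraint on the top layer then admits a smooth, time-periodic, input-to-state safe control barrier function with any prescribed gain. Under a stronger assumption, which also limits the remaining growth to linear, the barrier function and feedback can be time-invariant, even with a single input. Both growth conditions are sharp in the following sense. For scalar integrator chains with concave bounds on the non-triangular terms, arbitrarily tight safety with bounded states is possible if and only if all those bounds are sublinear. Any superlinear power in the triangular terms can rule out a global time-invariant design.

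## I. Introduction

Control barrier functions (CBFs) [2] turn state constraints into conditions on the input, and input-to-state safety (ISSf) [3] measures how far a disturbance can push the state past a constraint. Constructing such functions is hardest when the uncertainty is unmatched. Cohen, Ong and Ames [1] treat this case for strict-feedback systems by combining ISSf with CBF backstepping [4]. Their construction requires the uncertainty in layer $i$ to depend only on layers $1,\dots,i$.

The same restriction runs through almost disturbance decoupling [5], robust backstepping [6], and recent work on disturbance suppression [7], [8]. Without it, the design becomes circular. Rejecting a disturbance in the top layer takes large motions of the lower layers, and those motions enlarge the disturbance. Non-triangular terms are therefore usually absorbed by a smallness condition, as in [9], or by weighted scaling, as in homogeneous designs [10].

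To see how far scaling goes, take a chain of $N\ge3$ integrators whose first equation is
$$\dot x_1=x_2+(1+|x_N|)^p\,d,\qquad 0<p<1 .$$
A linear feedback of bandwidth $\omega$ gives $|x_1|\lesssim D/\omega$ and $|x_N|\lesssim\omega^{N-2}D$, where $D$ bounds the last term. These estimates make $x_1$ arbitrarily small only for $p<1/(N-1)$. We show that the true threshold is $p<1$ for every $N$, and that smooth time-invariant feedback attains it.

The mechanism is that a pulse of height $H$ and width $1/H$ moves the next layer by one unit but injects only about $H^{p-1}$ of disturbance. The same fact underlies the degeneracy of Sobolev spaces with exponent below one [13]. The difficulty is that small and very large virtual inputs may both be safe while intermediate ones are not, and a smooth virtual controller must pass through the intermediate values. Time-periodic feedback is a known remedy for such nonconvexity in stabilization [11], [12]. We use a function close to the barrier function itself as the clock, which also permits time-invariant designs. The perturbation is a corrugation in the sense of Gromov [14], and its staircase shape recalls Whitney's example [15].

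The contributions are:

1. A lemma for switching smoothly between virtual controllers whose convex combinations are unsafe (Lemma 2).
2. Backstepping theorems for sublinear non-triangular uncertainties, with any number of layers and any ISSf gain. The design is time-invariant under a linear bound on the triangular growth (Theorem 1) and time-periodic without that bound (Theorem 2).
3. Matching obstructions, including a necessary and sufficient condition for scalar chains with concave bounds (Theorem 3), and the order-optimal trade-off between safety margin and state excursion for a model chain (Proposition 3).

## II. Background

**Layered Systems:** Consider
$$\dot x_i=\phi_i(x,d)+g_i(x_{\le i})\,x_{i+1},\qquad i=1,\dots,N,\qquad x_{N+1}=u, \tag{1}$$
where $x_i\in\mathbb R^{n_i}$, $x_{\le i}=(x_1,\dots,x_i)$ and $x=x_{\le N}$. The input is unconstrained, and disturbance signals are measurable and essentially bounded. Each $\phi_i$ is locally Lipschitz. Each $g_i$ is smooth with full row rank, so its right pseudoinverse $g_i^\dagger$ is smooth. We use Euclidean norms on states and any fixed norm on $d$.

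In [1], $\phi_i=f_i(x_{\le i})+w_i(x_{\le i})d$. Here $\phi_i$ may depend on the whole state.

**Input-to-State Safe CBFs:** We treat two cases together. In the *static case*, functions depend on $x$. In the *periodic case*, they depend on $(t,x)$ with $t\in\mathbb R/\mathbb Z$. We write $\dot h$ for the derivative of $h$ along (1). It is independent of $u$ exactly where $\partial h/\partial x_N=0$.

A *tolerance* is a continuous nondecreasing function $\delta:\mathbb R\to[0,\infty)$. The number $\delta(r)$ is the disturbance size to be withstood at violation $r$.

**Definition 1.** A smooth function $h$ is an *ISSf-CBF with tolerance $\delta$ and depth $b\in[0,\infty]$* if
$$-b\le h\le0,\quad \frac{\partial h}{\partial x_N}=0,\quad |d|\le\delta(-h)\quad\Longrightarrow\quad \dot h>0. \tag{2}$$

As with the optimal-decay functions of [1], nothing is required where $h>0$. Unlike [1], we use the worst case over $d$, as in [16], in place of a quadratic robustness term. The following consequence is standard.

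**Lemma 1.** *If $h$ satisfies (2), there is a smooth feedback with the following properties, for every finite $r\in[0,b]$ and every disturbance with $\|d\|_\infty\le\delta(r)$.*

1. *The set $\{h\ge-r\}$ is forward invariant as long as solutions exist.*
2. *If $h$ has compact superlevel sets, every solution starting in $\{h\ge-b\}$ is bounded, exists for all future time, and enters $\{h\ge-r\}$ in finite time.*

*Proof.* At each point of the closed set $\{-b\le h\le0\}$, some input gives $\dot h>0$ for all $|d|\le\delta(-h)$. The same input works nearby. The inequality is convex in $u$, so a partition of unity gives a smooth feedback satisfying it on the whole set.

For $\|d\|_\infty\le\delta(r)$, the function $h$ then increases strictly along solutions near each point of $\{-b\le h\le-r\}$. This gives invariance of all the corresponding superlevel sets. On compact subsets of $\{-b\le h\le-r\}$, the rate of increase has a positive lower bound, which gives the second claim. ∎

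For $\gamma\in\mathcal K_\infty$, take $b=\infty$ and $\delta=\gamma^{-1}$ on $[0,\infty)$. Then $\{h+\gamma(\|d\|_\infty)\ge0\}$ is invariant, which is ISSf with gain $\gamma$. Taking $\delta(0)>0$ gives exact safety for disturbances up to $\delta(0)$.

## III. Switching Between Virtual Controllers

Let $M$ be $\mathbb R^n$ or $(\mathbb R/\mathbb Z)\times\mathbb R^n$. Consider an uncertain system $\dot y\in F(y,v)$ on $M$ with virtual input $v\in\mathbb R^m$, where $F$ is continuous with nonempty compact values. The worst-case derivative of a smooth function $h$ is
$$Dh(y,v)=\min_{f\in F(y,v)}\nabla h(y)\,f. \tag{3}$$
It is continuous in $(y,v)$. As a function of the covector $\nabla h(y)$, it is positively homogeneous and superadditive.

With sublinear uncertainty, $Dh$ may look like $1+v/10-|v|^{1/2}$. The safe values of $v$ then form a disconnected set, and a partition of unity cannot join them. The next lemma joins them by modifying $h$. It needs an auxiliary function $\ell$ that increases for all intermediate inputs.

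**Lemma 2.** *Let $U\subset M$ be open with compact closure, $Q\subset U$ compact, and $G\subset M$ closed. Let $h:M\to\mathbb R$ and $\kappa:M\to\mathbb R^m$ be smooth, let $v\in\mathbb R^m$, and let $\ell$ be smooth near $\overline U$. Suppose that:*

- *(a) $Dh(y,\kappa(y))>0$ on $G$;*
- *(b) $Dh(y,v)>0$ on $\overline U$;*
- *(c) $D\ell(y,v')>0$ for all $y\in\overline U$ and all $v'$ in the segment $[\kappa(y),v]$.*

*Then, for every sufficiently small $c>0$ and every $\varepsilon'>0$, there are smooth $\tilde h,\tilde\kappa$, equal to $h,\kappa$ outside $U$, such that*
$$D\tilde h(y,\tilde\kappa(y))>0\ \text{ on }G\cup Q,\qquad 0\le\tilde h-h\le\varepsilon',\qquad \tilde\kappa(y)\in[\kappa(y),v].$$
*Moreover, on $U$,*
$$\nabla\tilde h=\lambda\,(\nabla h-c\nabla\ell)+c\nabla\ell+e,\qquad \lambda(y)\ge0,\quad |e(y)|\le\varepsilon'. \tag{4}$$

*Proof.* Put $W=h-c\ell$. By compactness, for small $c$,
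$$DW(y,\kappa(y))>0\ \text{ on }G\cap\overline U,\qquad DW(y,v)>0\ \text{ on }\overline U. \tag{5}$$

Choose smooth 1-periodic functions as follows:

- $\beta_0,\beta_1\ge0$ have mean one and disjoint supports.
- $P_0,P_1\ge0$ satisfy $P_j'=\beta_j-1$.
- $\theta$ takes values in $[0,1]$ and equals $j$ on $\operatorname{supp}\beta_j$.

Choose also $\psi_0,\psi_1,\chi\in C_c^\infty(U;[0,1])$ with $\psi_1=1$ on $Q$, $\chi=1$ on $\operatorname{supp}\psi_1$, and $\psi_0+\psi_1\le1$ with equality on $\operatorname{supp}\chi$.

For $\eta>0$, define
$$\tilde h=h+\eta\sum_{j=0}^1\psi_jP_j(W/\eta),\qquad \tilde\kappa=\kappa+s\,(v-\kappa),\qquad s=\chi\,\theta(W/\eta).$$
Differentiation gives the identity in (4), with
$$\lambda=1-\psi_0-\psi_1+\sum_j\psi_j\beta_j(W/\eta)\ge0,\qquad e=\eta\sum_jP_j(W/\eta)\nabla\psi_j=O(\eta).$$

We claim that wherever $\lambda>0$ we have $s\in\{0,1\}$, and that $s=1$ if the point also lies in $Q$. Off $\operatorname{supp}\chi$ we have $s=0$. On $\operatorname{supp}\chi$ we have $\lambda=\psi_0\beta_0+\psi_1\beta_1$. If $\psi_1\beta_1>0$, then $\chi=\theta=1$. If $\psi_0\beta_0>0$, then $\theta=0$. The second alternative cannot occur on $Q$, where $\psi_0=0$. This proves the claim.

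By (5), it follows that $\lambda\,DW(y,\tilde\kappa(y))\ge0$ on $(G\cup Q)\cap U$. On that set, superadditivity gives
$$D\tilde h(y,\tilde\kappa(y))\ \ge\ c\,D\ell(y,\tilde\kappa(y))-O(\eta).$$
The pairs $(y,\tilde\kappa(y))$ lie in the compact set described in (c), which does not depend on $\eta$. Hence the error is uniform and $D\ell$ has a positive lower bound. All conclusions hold for small $\eta$. On $G\setminus U$, the gradient and the controller are unchanged. ∎

Thus $\tilde h-c\ell$ is a staircase, and the virtual input takes intermediate values only on its nearly flat steps. There the increase of $\ell$ determines the sign of $D\tilde h$.

## IV. Backstepping without Triangularity

### A. Main Results

We use two growth conditions.

**Assumption 1.** For all $i<j\le N$,
$$\phi_i(x_1,\dots,x_j,0,\dots,0,d)=o(|x_j|)\qquad\text{as }|x_j|\to\infty,$$
uniformly for $(x_{\le j-1},d)$ in compact sets.

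**Assumption 2.** There are continuous nondecreasing $\rho,\sigma:[0,\infty)\to[0,\infty)$, with $\sigma(s)=o(s)$ as $s\to\infty$, such that for all $i<N$,
$$\|g_i^\dagger(x_{\le i})\|\le\rho(|x_1|),\qquad |\phi_i(x,d)|\le\rho(|x_1|+|d|)\,\big(1+|x_{\le i}|+\sigma(|x|)\big).$$

Assumption 1 holds for every triangular system, and it follows from Assumption 2. Neither assumption involves smallness, and neither restricts $\phi_N$.

Fix the following design data:

- a smooth constraint function $h_1:\mathbb R^{n_1}\to\mathbb R$;
- a depth $b\in[0,\infty]$ and an accuracy $\varepsilon>0$ such that $\nabla h_1\ne0$ on $\{-b\le h_1\le\varepsilon\}$;
- any tolerance $\delta$ and any compact set $K$ of states.

**Theorem 1.** *Under Assumption 2, system (1) has a smooth time-invariant ISSf-CBF $h$ with tolerance $\delta$ and depth $b$ such that*
$$h\le h_1(x_1)\ \text{ everywhere},\qquad h\ge h_1(x_1)-\varepsilon\ \text{ for }x\in K. \tag{6}$$
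*If $h_1$ has compact superlevel sets, then so does $h$.*

**Theorem 2.** *Under Assumption 1, the conclusions of Theorem 1 hold with a smooth function $h(t,x)$ that is 1-periodic in $t$.*

By (6), the safe set respects the constraint. For small $\varepsilon$, it contains any prescribed compact set of states with $h_1>0$. If $b=\infty$ and $h_1$ has compact superlevel sets, Lemma 1 gives one smooth feedback that serves all initial states and all disturbance sizes.

We prove the two theorems together.

### B. Truncated Systems

When designing layer $k$, we treat the lower states as extra disturbances of restricted size. The restriction is given by continuous radii $R_j(x_{\le j},a)\ge0$, $1\le j<N$, which are nondecreasing in the disturbance bound $a$.

Let $E_k(x_{\le k},a)$ be the set of pairs $(x,d)$ with the given first $k$ layers such that $|d|\le a$ and
$$x_{j+1}=g_j^\dagger(x_{\le j})v_j\quad\text{for some }|v_j|\le2R_j(x_{\le j},a),\qquad j=k,\dots,N-1 .$$
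This set increases with $a$. It is continuously parametrized by a fixed product of unit balls, so it is compact and depends continuously on $(x_{\le k},a)$.

For $k<N$ and $v\in\mathbb R^{n_k}$, put
$$E_k^v(x_{\le k},a)=E_{k+1}\big((x_{\le k},g_k^\dagger v),a\big).$$
On this set, $\dot x_k=v+\phi_k(x,d)$. By definition,
$$|v|\le2R_k(x_{\le k},a)\quad\Longrightarrow\quad E_k^v(x_{\le k},a)\subset E_k(x_{\le k},a). \tag{7}$$

**Lemma 3.** *Under Assumption 1, the radii $R_j\equiv0$ satisfy (i) below for every $k<N$. Under Assumption 2, there are positive radii satisfying both (i) and (ii).*

- *(i) For $i\le k$, $\phi_i(x,d)=o(|v|)$ on $E_k^v(x_{\le k},a)$, uniformly for $(x_{\le k},a)$ in compact sets.*
- *(ii) If $|v|\ge R_k(x_{\le k},a)$, then $|\phi_k(x,d)|\le|v|/2$ on $E_k^v(x_{\le k},a)$.*

*Proof.* With zero radii, $x=(x_{\le k},g_k^\dagger v,0,\dots,0)$, so (i) follows from Assumption 1.

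Under Assumption 2, put $s=|x_1|+a$. We take $R_j=C_j(s)(1+|x_{\le j}|)$, with continuous nondecreasing $C_j\ge1$ chosen in the order $j=N-1,\dots,1$.

Suppose $C_j$ has been chosen for $j>k$. The set $E_k^v$ involves only these radii. Hence there is a continuous nondecreasing $B$ with $|x|\le B(s)(1+|x_{\le k}|+|v|)$ on $E_k^v$. For $i\le k$,
$$|\phi_i(x,d)|\le\rho(s)\Big(1+|x_{\le k}|+\sigma\big(B(s)(1+|x_{\le k}|+|v|)\big)\Big).$$
This proves (i). If $|v|\ge C(1+|x_{\le k}|)$ with $C\ge1$, the right side is at most
$$\rho(s)\big(|v|/C+\sigma(2B(s)|v|)\big).$$
Since $|v|\ge C$ and $\sigma$ is sublinear, this is at most $|v|/2$ for all large $C$, uniformly for bounded $s$. We can therefore choose $C_k$ so that (ii) holds. ∎

From now on we use the positive radii in the static case and the zero radii in the periodic case. Let $M_k$ be the space of points $y=x_{\le k}$ or $y=(t,x_{\le k})$, respectively.

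**Definition 2.** A smooth $h:M_k\to\mathbb R$ is a *$k$-barrier of depth $b'$* if the following holds. At every $y$ with $-b'\le h(y)\le0$ and $\partial h/\partial x_k=0$, we have $\dot h>0$ for all $(x,d)\in E_k(x_{\le k},\delta(-h(y)))$.

An $N$-barrier is exactly an ISSf-CBF with tolerance $\delta$.

### C. Smooth Virtual Controllers

Let $h$ be a $k$-barrier of depth $b'$, with $k<N$. Fix
$$Z=\{-b'\le h\le0\},\qquad a(y)=\delta(-h(y)),\qquad R(y)=R_k(x_{\le k},a(y)).$$
Let $F(y,v)$ be the set of velocities $\dot y$ given by (1) for $(x,d)\in E_k^v(x_{\le k},a(y))$, with $\dot t=1$ in the periodic case. Define $D$ by (3). These objects stay fixed while $h$ is modified.

**Lemma 4.** *For every $\varepsilon'>0$, there are smooth $\tilde h:M_k\to\mathbb R$ and $\kappa:M_k\to\mathbb R^{n_k}$ such that $0\le\tilde h-h\le\varepsilon'$ and $D\tilde h(y,\kappa(y))>0$ on $Z$.*

*Proof.* **Step 1: Cones.** On the open set $\Omega=\{\partial h/\partial x_k\ne0\}$, let $\nu(y)$ be the unit vector along $\partial h/\partial x_k$. Let $\mathcal C(y)$ be the open convex cone of nonzero vectors making an angle less than $\pi/6$ with $\nu(y)$. Then
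$$p\cdot v>\tfrac12|p||v|\qquad\text{for all }p,v\in\mathcal C(y). \tag{8}$$
In the static case we also use the convex set
$$\mathcal V(y)=\{v\in\mathcal C(y):\nu(y)\cdot v>R(y)\}.$$

**Step 2: A cover.** The set
$$O=\{y: Dh(y,v)>0\ \text{ for all }|v|\le2R(y)\}$$
is open. By (7) and Definition 2, it contains $Z\setminus\Omega$. Thus the closed set $Z\setminus O$ lies in $\Omega$. Choose an open $\Omega'\supset Z\setminus O$ with $\overline{\Omega'}\subset\Omega$.

Cover $Z\setminus O$ by the interiors of compact sets $Q_j\subset U_j$, $j\ge1$. Take the $U_j$ open and locally finite in $M_k$, with compact closures in $\Omega'$. Make them small enough that one unit vector $e_j$ lies in $\mathcal C(y)$ for all $y\in\overline{U_j}$. In the periodic case, also arrange that $t$ has a real-valued branch near $\overline{U_j}$.

The set $G_0=Z\setminus\bigcup_j\operatorname{Int}Q_j$ is closed and contained in $O$. Put $G_j=G_0\cup Q_1\cup\dots\cup Q_j$.

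**Step 3: Initialization.** We construct smooth pairs $(h^{(j)},\kappa^{(j)})$ such that:

- (I) $Dh^{(j)}(y,\kappa^{(j)}(y))>0$ on $G_j$;
- (II) $\partial h^{(j)}/\partial x_k\in\mathcal C(y)$ on $\Omega'$;
- (III) in the static case, $\kappa^{(j)}(y)\in\mathcal V(y)$ on $\Omega'$.

Set $h^{(0)}=h$. In the periodic case, set $\kappa^{(0)}=0$. In the static case, set $\kappa^{(0)}=\zeta\tilde R\nu$. Here $\tilde R$ is smooth with $R<\tilde R<2R$, and $\zeta$ is a smooth cutoff with values in $[0,1]$, supported in $\Omega$ and equal to one on $\Omega'$. In both cases $|\kappa^{(0)}|\le2R$, so (I) holds. Properties (II) and (III) are immediate.

**Step 4: Induction.** Apply Lemma 2 to $(h^{(j-1)},\kappa^{(j-1)})$ with $U=U_j$, $Q=Q_j$, $G=G_{j-1}$ and $v=Te_j$. Hypothesis (a) is (I). By Lemma 3(i), uniformly on $\overline{U_j}$,
$$Dh^{(j-1)}(y,Te_j)=T\,\frac{\partial h^{(j-1)}}{\partial x_k}\,e_j+o(T).$$
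By (II) and (8), hypothesis (b) holds for large $T$. We verify (c) separately in the two cases.

In the static case, enlarge $T$ so that $Te_j\in\mathcal V(y)$ on $\overline{U_j}$, and take $\ell=e_j\cdot x_k$. By (III) and convexity, every $v'\in[\kappa^{(j-1)}(y),Te_j]$ lies in $\mathcal V(y)$. In particular, $|v'|>R(y)$. Lemma 3(ii) and (8) give
$$D\ell(y,v')\ge e_j\cdot v'-|v'|/2>0 .$$

In the periodic case, take $\ell=e_j\cdot x_k+Bt$. The pairs $(y,v')$ in (c) form a compact set, so (c) holds for a large constant $B$.

Lemma 2 now gives $(h^{(j)},\kappa^{(j)})$ satisfying (I), with $0\le h^{(j)}-h^{(j-1)}\le2^{-j}\varepsilon'$. Property (III) persists by convexity. For (II), formula (4) gives, on $U_j$,
$$\frac{\partial h^{(j)}}{\partial x_k}=\lambda\Big(\frac{\partial h^{(j-1)}}{\partial x_k}-c\,e_j\Big)+(c\,e_j+e'),$$
where $e'$ is the $x_k$-component of the error. Choose $c$ so small that the first bracket lies in $\mathcal C(y)$ throughout $\overline{U_j}$. Then make the error so small that the second bracket does too. Since $\lambda\ge0$, property (II) follows.

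**Step 5: Limit.** By local finiteness, the sequence is eventually constant near each point. Its limit $(\tilde h,\kappa)$ is smooth and satisfies the required inequality on $\bigcup_jG_j\supset Z$. ∎

### D. Proof of Theorems 1 and 2

Put $\varepsilon'=\varepsilon/(2N)$ and $b_k=b+\varepsilon/2-(k-1)\varepsilon'$. The function $H_1=h_1-\varepsilon/2$ has no critical point in $\{-b_1\le H_1\le0\}$. It is therefore a 1-barrier of depth $b_1$.

Suppose $H_k$ is a $k$-barrier of depth $b_k$, with $k<N$. Lemma 4 gives $\tilde H_k$ and $\kappa_k$. Following [4] and [1], define
$$H_{k+1}=\tilde H_k-\frac1{2\mu_k}\big|x_{k+1}-g_k^\dagger\kappa_k\big|^2 .$$
Choose $\mu_k$ so large that the subtracted term is at most $\varepsilon'$ for $x\in K$, uniformly in $t$ in the periodic case.

Consider a point where $\partial H_{k+1}/\partial x_{k+1}=0$ and $-b_{k+1}\le H_{k+1}\le0$. There,
$$x_{k+1}=g_k^\dagger\kappa_k,\qquad H_{k+1}=\tilde H_k,\qquad \nabla H_{k+1}=(\nabla\tilde H_k,0).$$
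Since $0\le\tilde H_k-H_k\le\varepsilon'$, we have $-b_k\le H_k\le0$ and $\delta(-H_{k+1})\le\delta(-H_k)$. Consequently,
$$E_{k+1}\big(x_{\le k+1},\delta(-H_{k+1})\big)\subset E_k^{\kappa_k}\big(x_{\le k},\delta(-H_k)\big).$$
Lemma 4 gives $\dot H_{k+1}>0$ on this set. Thus $H_{k+1}$ is a $(k+1)$-barrier of depth $b_{k+1}$.

By induction, $h=H_N$ is an ISSf-CBF of depth $b_N\ge b$. The corrections $\tilde H_k-H_k$ are nonnegative and sum to at most $\varepsilon/2$. The quadratic terms sum to at most $\varepsilon/2$ on $K$. This proves (6), and also
$$h\le h_1(x_1)-\sum_{k<N}\frac1{2\mu_k}\big|x_{k+1}-g_k^\dagger\kappa_k\big|^2 .$$
If $h_1$ has compact superlevel sets, a lower bound on $h$ bounds $x_1,x_2,\dots,x_N$ in turn. Hence $h$ has compact superlevel sets. ∎

## V. Sharpness of the Growth Conditions

### A. Sublinear Growth Is Necessary

Consider scalar layers with independent uncertainties,
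$$\dot x_i=x_{i+1}+d_{i0}+\sum_{j=1}^N\sigma_{ij}(|x_j|)\,d_{ij},\qquad x_{N+1}=u, \tag{9}$$
with the maximum norm on $d$. Each $\sigma_{ij}:[0,\infty)\to[0,\infty)$ is locally Lipschitz. For $j>i$ we assume that $\sigma_{ij}$ is concave, so $\sigma_{ij}(H)/H$ is nonincreasing. At $H=\infty$, this ratio denotes its limit.

The obstruction is the classical one caused by an unstable zero, which the disturbance can create.

**Proposition 1.** *Let $j\ge i+2$, $a>0$ and $H\in(0,\infty]$, and put $c=a\,\sigma_{ij}(H)/H$. Suppose*
$$0<\varepsilon<a\,c^{1/(j-i-1)}. \tag{10}$$
*For every initial state, there is a state-dependent disturbance with $|d|\le a$ under which no input keeps $x$ bounded with $|x_1|\le\varepsilon$ and $|x_j|\le H$ for all $t\ge0$.*

*Proof.* Set $d_{ij}=-c\,x_j/\sigma_{ij}(|x_j|)$ for $0<|x_j|\le H$, and $d_{ij}=0$ otherwise. Concavity gives $|d_{ij}|\le a$. Set all other components to zero, except for a constant $d_{10}$. While $|x_j|\le H$, the $i$th equation acquires the term $-cx_j$.

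Put
$$s=c^{-1/(j-i-1)},\qquad z=\sum_{l=1}^{j-1}s^{1-l}x_l .$$
The coefficient of $x_j$ in $\dot z$ is $s^{2-j}-cs^{1-i}=0$. Hence
$$\dot z=s(z-x_1)+d_{10}.$$
If $z(0)\ge0$, take $d_{10}=a$. While the constraints hold, $\dot z\ge sz+(a-s\varepsilon)$, and $a-s\varepsilon>0$ by (10). Thus $z$ is unbounded. If $z(0)<0$, take $d_{10}=-a$ and argue symmetrically. ∎

**Theorem 3.** *For system (9), with $\sigma_{ij}$ concave for $j>i$, the following are equivalent.*

1. *$\sigma_{ij}(s)=o(s)$ as $s\to\infty$ for all $j>i$.*
2. *For all $\varepsilon,a>0$, there are a locally Lipschitz feedback, possibly dynamic or time-varying, and an initial condition with the following property. For every $\|d\|_\infty\le a$, the solution exists for all $t\ge0$, $x$ is bounded, and $|x_1|\le\varepsilon$.*

*When they hold, a smooth time-periodic feedback suffices. No growth condition is needed on $\sigma_{ij}$ for $j\le i$.*

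*Proof.* Statement 1 implies Assumption 1. Apply Theorem 2 with $h_1=\varepsilon^2-x_1^2$, accuracy $\varepsilon^2/2$, $b=\infty$, $\delta\equiv a$ and $K=\{0\}$. Lemma 1 gives statement 2.

Conversely, suppose $L=\lim_{s\to\infty}\sigma_{ij}(s)/s>0$ for some $j>i$. If $j\ge i+2$, use Proposition 1 with $a=1$, $H=\infty$ and small $\varepsilon$.

If $j=i+1$, take $a=1/L$ and use the same formula for $d_{ij}$ with $c=1$ and $H=\infty$. It cancels $x_{i+1}$ in the $i$th equation. Then $x_1(t)$ equals $d_{10}t$ plus a polynomial determined by the initial state. It is unbounded for at least one of $d_{10}=\pm a$.

In both cases the disturbance turns the plant into a linear system, so the closed loop has a unique maximal solution. Recording $d$ along that solution gives an admissible disturbance signal that contradicts statement 2. ∎

### B. Time Dependence Can Be Necessary

The linear bound on triangular growth in Assumption 2 cannot be replaced by any larger power. The proof uses the equilibrium obstruction familiar from [17], [18]. Write $\langle s\rangle=(1+s^2)^{1/2}$.

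**Proposition 2.** *For every $q>1$, the system*
$$\dot x_1=x_2+\langle x_3\rangle^{1/q},\qquad \dot x_2=x_3+\langle x_2\rangle^{q},\qquad \dot x_3=u$$
*satisfies Assumption 1 but has no time-invariant ISSf-CBF of infinite depth with compact superlevel sets.*

*Proof.* Assumption 1 is immediate. Suppose such an $h$ exists, and use the feedback of Lemma 1. Every solution reaches the compact invariant set $S=\{h\ge0\}$, and the closed-loop field is transverse to $\partial S$. The first-entry map is therefore a retraction of $\mathbb R^3$ onto $S$.

By Brouwer's theorem, the time-$\tau$ map has a fixed point in $S$ for each $\tau>0$. Any limit of these points as $\tau\to0$ is an equilibrium. At an equilibrium, however,
$$|x_2|=\langle x_3\rangle^{1/q}>|x_3|^{1/q}=\langle x_2\rangle>|x_2|,$$
which is impossible. ∎

## VI. Examples

**Pendulum with Actuator Dynamics:** Add a torque state $T$ to the pendulum of [1], and let the disturbance gains depend on the whole state $x=(q,\omega,T)$:
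$$\dot q=\omega+w_1(x)d,\qquad \dot\omega=\tfrac gl\sin q-\beta\omega+\tfrac{1}{ml^2}T+w_2(x)d,\qquad \dot T=u+w_3(x)d .$$
Suppose the $w_i$ are locally Lipschitz, with $|w_1|,|w_2|\le C(1+|x|)^p$. The scaling estimate of Section I needs $p<1/2$. Theorem 1 applies for every $C$ and every $p<1$. With $h_1=1-q^2$, it gives a smooth time-invariant feedback that enforces $|q|\le1$ from any prescribed compact subset of $\{|q|<1\}$, against any prescribed disturbance bound.

**The Cost of a Tight Margin:** Proposition 1 shows that small margins force large excursions of the lower states. For the following chain, an explicit pulsed design matches that bound. Let $N\ge3$ and consider
$$\dot x_1=x_2+d_0+\sigma(|x_N|)d_1,\qquad \dot x_i=x_{i+1}\ \ (2\le i\le N),\qquad |d_0|,|d_1|\le1,$$
where $\sigma\ge0$ is concave and locally Lipschitz, with $\sigma(0)=0$. Let $\varepsilon^*(H)$ be the infimum of the margins achievable as in statement 2 of Theorem 3, with the added constraint $|x_N|\le H$.

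**Proposition 3.** *There is a constant $C_N$, depending only on $N$, such that whenever $\sigma(H)\ge1$,*
$$\Big(\frac{\sigma(H)}H\Big)^{\frac1{N-2}}\le\varepsilon^*(H)\le C_N\Big(\frac{\sigma(H)}H\Big)^{\frac1{N-2}} .$$

*Proof.* The lower bound follows from Proposition 1.

For the upper bound, put $\xi_i=\omega^{2-i}x_i$ and $\xi=(\xi_1,\dots,\xi_{N-1})$. Then
$$\dot\xi=\omega\,(A\xi+B\xi_N+e_1w),\qquad w=d_0+\sigma(|x_N|)d_1,$$
where $(A,B)$ is the integrator chain of length $N-1$ and $e_1$ is the first basis vector.

Choose $L$ with $A+BL$ Hurwitz. By scaling a Lyapunov function, choose a positive definite quadratic $V$ and a smooth $m\ge|\partial V/\partial\xi_1|$ such that
$$\nabla V\,(A+BL)\xi+3m(\xi)<0\qquad\text{on }\{V=1\}. \tag{11}$$
Let $C$ bound $|\xi_1|$ and $|L\xi|$ on $\{V\le2\}$. These choices depend only on $N$. Define $\omega$ by $\omega^{N-2}=H/(4C\sigma(H))$.

Choose a smooth 1-periodic pulse $\beta$ with mean one and $0\le\beta\le2\sigma(H)$, supported in an interval of length less than $1/\sigma(H)$ per period. Choose a smooth 1-periodic $\alpha\ge0$ with mean at most two and $\alpha\ge\sigma(H)$ on $\operatorname{supp}\beta$. Use the virtual controller
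$$x_N=\kappa(t,\xi)=\omega^{N-2}\beta(t/\tau)L\xi,\qquad 1/\tau\in\mathbb N .$$
On $\{V\le2\}$ we have $|\kappa|\le H/2$ and $|w|\le1+\alpha(t/\tau)$. Therefore $\dot V\le\omega\Gamma(t/\tau,\xi)$, where
$$\Gamma(s,\xi)=\nabla V\,\big(A+\beta(s)BL\big)\xi+(1+\alpha(s))\,m(\xi).$$
By (11), the mean $\bar\Gamma(\xi)$ of $\Gamma$ over a period is negative near $\{V=1\}$.

Let $\chi$ be a compactly supported smooth cutoff equal to one on $\{V\le2\}$, and put
$$\tilde h=1-V+\tau\omega\,\chi(\xi)\int_0^{t/\tau}\big(\Gamma(s,\xi)-\bar\Gamma(\xi)\big)\,ds .$$
For small $\tau$, the set $\{\tilde h\ge0\}$ lies in $\{V<2\}$, and $\{\tilde h=0\}$ lies near $\{V=1\}$. On that zero set, the derivative of $\tilde h$ under $\kappa$ is at least $-\omega\bar\Gamma-O(\tau)>0$.

Hence $h=\tilde h-(x_N-\kappa)^2/(2\mu)$ is a periodic ISSf-CBF with tolerance one and depth zero. For small $\mu$, its safe set is compact, contains $x=0$, and satisfies $|x_N|\le H$ and $|x_1|\le C/\omega$. Lemma 1 completes the proof. ∎

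For $\sigma(s)=(1+s)^p-1$ with fixed $0<p<1$, a small margin $\varepsilon$ therefore costs an excursion of order $\varepsilon^{-(N-2)/(1-p)}$.

## VII. Conclusions

For layered systems with known full-row-rank gains and unbounded inputs, sublinear growth in the lower layers suffices for input-to-state safe backstepping with any prescribed gain. For scalar chains with concave bounds, it is also necessary if the state is to remain bounded. The design is time-invariant under Assumption 2, and time-periodic under Assumption 1 alone.

The general construction gives no bounds on the input or on the derivatives of the feedback, which may oscillate rapidly in the state. Two questions remain open: finding such bounds, and characterizing exactly which systems satisfying Assumption 1 admit a time-invariant design.
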